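# Single linkage with outliers beats its oracle by a universal power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OSL algorithm of Klutchnikoff, Poterie and Rouvière cuts the single linkage dendrogram at the radius that maximizes the size of the $M$-th largest cluster. Their oracle inequality shows that it does almost as well as the best deterministic radius. We ask whether it does better, and we answer by computing the exact logarithmic asymptotics of both risks. Suppose that the clusters are $d$-dimensional manifolds of codimension at least two, with a fixed proportion of outliers. Then the risk of OSL is the oracle risk raised to the power $(d+1)d^{-d/(d+1)}+o(1)$, whatever the shapes and densities. For curves, it is the square of the oracle risk. In codimension one, the power lies in $(1,2]$ and is determined by the correlation length of continuum percolation. A power larger than one persists for all Ahlfors regular supports of codimension at least one. For full-dimensional clusters with a slowly vanishing proportion of outliers, the power drops to one. No other way of choosing the radius has a better exponent than OSL.

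**Keywords:** Single linkage, Outliers, Oracle inequality, Large deviations, Continuum percolation.

**AMS Subject Classification:** 62H30, 62G20, 60F10, 60K35.

## 1 Introduction

Most clustering methods involve a scale, and their success depends on how it is chosen. Single linkage joins two observations when their distance is at most a radius $r$, and returns the connected components. If $r$ is too small, a group falls apart. If $r$ is too large, a chain of outliers merges two groups. The connection between chaining and percolation goes back to Hartigan (1981) and Penrose (1995).

We consider the model in which $M$ groups lie on disjoint connected sets surrounded by outliers. Maier et al. (2009) and Arias-Castro (2011) give conditions under which neighborhood graphs with a suitable deterministic parameter recover such groups. Little et al. (2020) bound separately the radius at which the groups become connected and the radius at which two of them merge. Klutchnikoff, Poterie and Rouvière (2022), hereafter KPR, select the radius from the data, knowing only $M$. For their procedure, called OSL, they prove the oracle inequality
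$$\widehat R_n\le R_n^*+2Me^{-cn},\tag{1}$$
where $\widehat R_n$ is the probability that OSL fails and $R_n^*$ is the smallest failure probability of a deterministic radius. All their rates of convergence come from upper bounds on $R_n^*$.

This paper asks whether (1) is tight. A random radius can in principle do better than every fixed one, but measuring the gain requires matching upper and lower bounds on both risks, with the constants in the exponents. We obtain these bounds. For manifolds of dimension $d$ in $\mathbb R^D$, with $D\ge d+2$, they give
$$\widehat R_n=(R_n^*)^{\,p_d+o(1)},\qquad p_d=\frac{d+1}{d^{\,d/(d+1)}}.\tag{2}$$
Thus $p_1=2$, $p_2\approx1.89$ and $p_3\approx1.75$. We also treat codimension one, and codimension zero with a polynomially vanishing proportion of outliers. Along the way we find the true speed of convergence, which in the setting of (2) is faster than that of KPR.

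Much is known about the disconnection of a single sample without outliers: see Penrose (2003), Penrose and Yang (2023) and, for rare isolated components on a torus, Hirsch and Owada (2026). Our problem concerns the competition between disconnection and chaining. To our knowledge, neither exponent in (2) had been computed.

Section 2 describes the model, and Section 3 recalls the algorithm and the two ways in which it can fail. The results are stated in Section 4 and illustrated in Section 5. Section 6 contains the proofs.

## 2 Mathematical framework

### 2.1 Generative model

Let $D\ge2$ and $M\ge2$. The sample $\mathbb X_n=\{X_1,\dots,X_n\}$ consists of independent points of $[0,1]^D$ with law
$$P=\varepsilon P_0+(1-\varepsilon)\sum_{i=1}^M\gamma_iP_i,$$
where the weights $\gamma_i$ are positive and sum to one. For $i\ge1$, let $S_i$ be the support of $P_i$, and put $S_0=[0,1]^D\setminus\bigcup_{i\ge1}S_i$. Observations in $S_0$ are *outliers* and the others are *inliers*.

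As in Corollary 2 of KPR, the contamination may decrease with $n$:
$$\varepsilon=\varepsilon_0n^{-\beta},\qquad 0<\varepsilon_0<1,\quad\beta\ge0.$$
The main case is $\beta=0$. We write $\varepsilon_\infty=\lim_n\varepsilon$. Nothing else in the model depends on $n$.

Balls $B(x,r)$ are closed. The Hausdorff measure $\mathcal H^s$ is normalized to agree with Lebesgue measure in integer dimensions. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.2 Assumptions

**(A1)** The sets $S_1,\dots,S_M$ are compact connected subsets of $(0,1)^D$, and $\delta=\min_{1\le i<j\le M}\operatorname{dist}(S_i,S_j)>0$.

**(A2)** $P_0$ is the uniform distribution on $S_0$.

The outliers then have intensity $\nu=\nu_0n^{1-\beta}$, where $\nu_0=\varepsilon_0/\mathcal H^D(S_0)$.

**(A3)** There are $\kappa\ge1$ and $s_1,\dots,s_M\geq 0$ such that $P_i\ge\kappa^{-1}\mathcal H^{s_i}$ on $S_i$ and
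$$\kappa^{-1}r^{s_i}\le\mathcal H^{s_i}(S_i\cap B(x,r))\le\kappa r^{s_i}\qquad(x\in S_i,\ 0<r\le1).$$
The dimension $d=\max_is_i$ is positive, and $\beta>0$ if $d=D$.

The dimensions need not be equal or integers. The excluded case, $d=D$ with fixed $\varepsilon$, is also outside the consistency result of KPR.

**(A4)** With $\gamma_*=\min_i\gamma_i$ and $\gamma^*=\max_i\gamma_i$, we have $\varepsilon_\infty/(1-\varepsilon_\infty)<2\gamma_*-\gamma^*$.

This is weaker than the balance condition of KPR, in which the right-hand side is halved. The last assumption is used only to compute exact constants.

**(A5)** The number $d$ is an integer, and the following holds whenever $s_i=d$. The law $P_i$ has a continuous density $f_i$ with respect to $\mathcal H^d$ on $S_i$. For each $z\in S_i$ there is a closed convex cone $C_z\subseteq\mathbb R^d$, with nonempty interior, such that for every $\eta>0$ some open neighborhood of $z$ in $S_i$ is mapped onto a set $\{w\in C_z:\|w\|<h\}$ by a $(1+\eta)$-bi-Lipschitz map sending $z$ to $0$.

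We call such a neighborhood a *chart*. Compact $C^1$ submanifolds, with or without boundary or corners, have such charts, and so do convex polytopes. When $d=1$, each one-dimensional support is an arc or a closed curve.

Let $\alpha(z)$ be the volume of $C_z\cap B(0,1)$, so that $P_i(B(z,r))\sim\alpha(z)f_i(z)r^d$ as $r\to0$. Define
$$a_i=\begin{cases}\min f_i&\text{if $S_i$ is an arc},\\ \inf_{z\in S_i}\alpha(z)f_i(z)&\text{otherwise},\end{cases}\qquad a=(1-\varepsilon_\infty)\min_{i:\,s_i=d}\gamma_ia_i.\tag{3}$$
By (A3), $a>0$.

### 2.3 Clustering risk

A family $\mathcal X$ of $M$ disjoint subsets of $\mathbb X_n$ is *correct* if, after relabeling, its $i$-th member contains $\mathbb X_n\cap S_i$ for every $i$. Outliers may be placed anywhere. The clustering risk $\mathcal R_n(\mathcal X)$ of KPR is the probability that $\mathcal X$ is not correct.

## 3 Cutting the single linkage dendrogram

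### 3.1 OSL algorithm and its oracle

An *$r$-path* in a configuration of points is a sequence of points of the configuration, none used twice, whose consecutive distances are at most $r$. These paths partition $\mathbb X_n$ into *$r$-components*. Let $\mathcal X(r)=\{\mathcal X_1(r),\dots,\mathcal X_M(r)\}$ consist of the $M$ largest ones in decreasing order of size, completed with empty sets if necessary.

The candidate radii are $0$ and the radii at which components merge. OSL returns $\mathcal X(\widehat r_n)$, where $\widehat r_n$ is the largest candidate that maximizes $|\mathcal X_M(r)|$. We compare
$$\widehat R_n=\mathcal R_n(\mathcal X(\widehat r_n))\qquad\text{and}\qquad R_n^*=\inf_{r>0}\mathcal R_n(\mathcal X(r)).$$

### 3.2 Splits and bridges

There is a *split* at radius $r$ if two inliers from the same support lie in different $r$-components. There is a *bridge* if two inliers from different supports lie in the same $r$-component. Let $\rho_w$ be the smallest radius with no split, and $\rho_b$ the smallest radius with a bridge (infinite if there is none). These are the within-cluster and between-cluster path distances of Little et al. (2020).

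A fixed radius fails as soon as it has a split *or* a bridge. Outside a negligible event, OSL fails only if some radius has a split *and* a bridge (Lemma 1). Informally, the oracle must guard against the cheaper of two rare events, whereas OSL fails only when both occur.

### 3.3 The cost of a bridge

Consider a Poisson process of intensity $\lambda$ in $\mathbb R^D$. Let $\lambda_c\in(0,\infty)$ be the critical intensity for the existence of an infinite $1$-component. Let $\tau_\lambda(L)$ be the probability that a $1$-path joins two given balls of radius $1/2$ whose centers are at distance $L$. The inverse correlation length is
$$m(\lambda)=-\lim_{L\to\infty}L^{-1}\log\tau_\lambda(L).$$
By Lemma 2, $m$ is continuous and nonincreasing, it is positive exactly on $(0,\lambda_c)$, and $m(\lambda)\sim\log(1/\lambda)$ as $\lambda\to0$.

## 4 Main results

There are three regimes, according to the sign of
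$$\sigma=\frac{D}{d+1}-1+\beta.$$
When $\beta=0$, they correspond to a codimension larger than, equal to, or smaller than one. Put $t_c=(\lambda_c/\nu_0)^{1/D}$. We define a scale $u_n$, a speed $v_n=nu_n^d$ and a function $J$ on $(0,\infty)$ as follows.

| Regime | $u_n$ | $v_n$ | $J(t)$ |
|---|---|---|---|
| $\sigma>0$ | $(\log n/n)^{1/(d+1)}$ | $n^{1/(d+1)}(\log n)^{d/(d+1)}$ | $\delta\sigma/t$ |
| $\sigma=0$ | $n^{-1/(d+1)}$ | $n^{1/(d+1)}$ | $\delta\,m(\nu_0t^D)/t$ |
| $\sigma<0$ | $n^{-(1-\beta)/D}$ | $n^{1-(1-\beta)d/D}$ | $+\infty$ if $t<t_c$, and $0$ otherwise |

The first result requires no smoothness.

**Theorem 4.1.** *Assume (A1)–(A4). There are $c,C>0$ such that, for all large $n$:*

*(i) both $\widehat R_n$ and $R_n^*$ lie between $e^{-Cv_n}$ and $e^{-cv_n}$;*

*(ii) if $\sigma\ge0$, then $\widehat R_n\le(R_n^*)^{1+c}$.*

For $\sigma>0$, part (i) improves the speed $n^{1/(d+1)}$ in Corollary 2 of KPR by the factor $(\log n)^{d/(d+1)}$. For $\sigma\le0$, it shows that their speeds are sharp. Part (ii) shows that, when $\sigma\geq0$, no bound obtained through (1) can give the exponent of $\widehat R_n$. The next theorem identifies both exponents.

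**Theorem 4.2.** *Assume (A1)–(A5). Then*
$$\lim_{n\to\infty}\frac{-\log\widehat R_n}{v_n}=\widehat E:=\inf_{t>0}\{at^d+J(t)\},\qquad\lim_{n\to\infty}\frac{-\log R_n^*}{v_n}=E^*:=\sup_{t>0}\min\{at^d,J(t)\}.$$
*Moreover, every random radius $\widetilde r_n$, even one that depends on $P$ and on the true labels, satisfies $\mathcal R_n(\mathcal X(\widetilde r_n))\ge\exp(-(\widehat E+o(1))v_n)$.*

**Corollary 1.** *Under (A1)–(A5), $\widehat R_n=(R_n^*)^{p+o(1)}$ with $p=\widehat E/E^*$.*

1. *If $\sigma>0$, then $E^*=a^{1/(d+1)}(\delta\sigma)^{d/(d+1)}$ and $p=(d+1)d^{-d/(d+1)}$.*
2. *If $\sigma=0$, then $1<p\le2$. Furthermore, $p\to1$ as $a\to0$ with $d,D,\delta,\nu_0$ fixed.*
3. *If $\sigma<0$, then $\widehat E=E^*=a(\lambda_c/\nu_0)^{d/D}$ and $p=1$.*

Thus (1) is tight on the logarithmic scale if and only if $\sigma<0$. For $\sigma>0$, the power depends on $d$ alone. The ambient dimension, the separation, the weights, the densities and the amount of contamination all cancel. This universality is lost when $\sigma=0$.

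**Remark 4.1.** When $\sigma>0$, (A2) can be replaced by the condition that the density of $P_0$ on $S_0$ lies between two positive constants. The proofs only compare the outliers with homogeneous Poisson processes, and a constant factor in $\nu$ does not affect the limit (4) below in this regime.

**Remark 4.2.** The optimality in Theorem 4.2 is among cuts of the single linkage dendrogram. It does not cover methods that first discard points of low density, such as that of Chaudhuri and Dasgupta (2010).

## 5 Examples

**Segments model.** Take two uniformly sampled segments of length $\ell$ with equal weights, a fixed $\varepsilon<1/3$, and $D\ge3$. Then $a=(1-\varepsilon)/(2\ell)$ and $\sigma=(D-2)/2$, so
$$-\log\widehat R_n\sim-2\log R_n^*\sim\sqrt{(1-\varepsilon)(D-2)(\delta/\ell)\,n\log n}.$$

**Squares model.** As in the simulations of KPR, take three uniformly sampled squares with equal weights, here of side $\ell$. The infimum in (3) is attained at a corner, and $a=(1-\varepsilon_\infty)\pi/(12\ell^2)$. With a fixed $\varepsilon<1/4$, the power is $3/2^{2/3}$ for all $D\ge4$, and $D=3$ is the critical case.

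In the plane, $\sigma=\beta-1/3$. The power is again $3/2^{2/3}$ for $\beta>1/3$. For $0<\beta<1/3$, both risks equal $\exp(-(a\lambda_c/\nu_0+o(1))n^\beta)$.

## 6 Proofs

For an event $A$, write $\mathcal L_n(A)=-v_n^{-1}\log\mathbb P(A)$. In every regime $n^c\le v_n\le n^{1-c}$ for large $n$. Hence factors polynomial in $n$, and additive errors $e^{-cn}$, do not affect finite limits of $\mathcal L_n$.

We use three standard facts about Poisson processes (Meester and Roy, 1996, Chapters 2 and 3; see also van den Berg, 1996, for the second).

- *Harris's inequality.* Two increasing events are positively correlated, and so are two decreasing events.
- *The BK inequality.* The probability that two increasing events depending on a bounded region are realized by disjoint sets of points is at most the product of their probabilities.
- *Subcritical decay.* For $\lambda<\lambda_c$, the probability that a $1$-path joins a fixed ball to the complement of $B(0,L)$ decays exponentially in $L$.

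### 6.1 Technical lemmas

The first lemma is a pathwise form of Lemma 5 of KPR, and its proof is essentially theirs.

**Lemma 1.** *If $\mathcal X(r)$ is correct, then $\rho_w\le r<\rho_b$. For large $n$ and all $r>0$,*
$$\mathbb P(\rho_w\ge\rho_b)\le\widehat R_n\le\mathbb P(\rho_w\ge\rho_b)+e^{-cn},$$
$$\max\{\mathbb P(\rho_w>r),\mathbb P(\rho_b\le r)\}\le\mathcal R_n(\mathcal X(r))\le\mathbb P(\rho_w>r)+\mathbb P(\rho_b\le r)+e^{-cn}.$$

**Proof.** The first assertion is immediate and gives both lower bounds. Let $N_0$ be the number of outliers, and let $N_*$ and $N^*$ be the smallest and largest group sizes. By (A4) and Hoeffding's inequality, $N^*+N_0<2N_*$ with probability at least $1-e^{-cn}$. We work on this event, on which $N_0<N_*$, and we assume that $\rho_w<\rho_b$.

If $\rho_w\le r<\rho_b$, the groups lie in $M$ distinct components, and every other component has at most $N_0$ points. Hence $\mathcal X(r)$ is correct and $|\mathcal X_M(r)|\ge N_*$.

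If $r\ge\rho_b$, at most $M-1$ components contain inliers, so $|\mathcal X_M(r)|\le N_0$.

If $r<\rho_w$, then $|\mathcal X_M(r)|\le|\mathcal X_M(\rho_w)|$. Otherwise the $M$ largest $r$-components would lie in the $M-1$ largest $\rho_w$-components. One of the latter would then have more than $2N_*$ points, whereas it has at most $N^*+N_0$.

Since $\rho_w$ is a candidate radius, it follows that $\widehat r_n\in[\rho_w,\rho_b)$. ∎

The next lemma adapts the classical lattice argument (Grimmett, 1999, Section 6.2).

**Lemma 2.** *(i) The limit $m(\lambda)$ exists, is finite and is nonincreasing in $\lambda$. Moreover $\tau_\lambda(L)\le e^{-m(\lambda)L}$ for all $L>0$.*

*(ii) $m(\lambda)\sim\log(1/\lambda)$ as $\lambda\to0$.*

*(iii) For every $\lambda>0$ and $L\ge1$ there is $\ell\in[L,L+1]$ with the following property. If $\|z\|=\ell$, then a $1$-path inside $B(0,L+1)$ joins $B(0,\frac12)$ to $B(z,\frac12)$ with probability at least $cL^{-2D}e^{-m(\lambda)(L+2)}$, where $c$ depends only on $D$.*

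*(iv) The function $m$ is continuous, and it is positive exactly on $(0,\lambda_c)$.*

**Proof.** Write $b(z)=B(z,\frac12)$, and let $\omega$ be the volume of the unit ball. Fix $\theta\in(0,1)$. Along a segment of length $L$, place balls of radius $\theta/2$ with centers at most $1-\theta$ apart. If all of them are occupied, the balls $b(\cdot)$ at the two ends are joined. By Harris's inequality,
$$\tau_\lambda(L)\ge\bigl(1-e^{-\lambda\omega(\theta/2)^D}\bigr)^{L/(1-\theta)+2}.$$
Two points of the same $b(z)$ are within distance $1$, so Harris's inequality also gives $\tau_\lambda(L+L')\ge\tau_\lambda(L)\tau_\lambda(L')$. Fekete's lemma proves (i).

For integer $L$, the event defining $\tau_\lambda(L)$ requires a path of $L$ points starting in $b(0)$. The expected number of these paths is at most $(\lambda\omega)^L$, so $m(\lambda)\ge\log(1/(\lambda\omega))$. Together with the last display, in which $\theta$ is arbitrary, this proves (ii).

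Let $\pi_\lambda(L)$ be the probability that a $1$-path joins $b(0)$ to the complement of $B(0,L)$. Cover the annulus $\{L\le\|z\|\le L+1\}$ by $CL^D$ balls $b(z)$ centered in it. Stopping the path at its first exit from $B(0,L)$ gives $\pi_\lambda(L)\le CL^De^{-m(\lambda)L}$.

Now take a path from $b(0)$ that leaves $B(0,L+2+L')$, where $L,L'\ge1$. Cut it just after its first point outside $B(0,L)$. The remaining path starts in $B(0,L+2)$, which we also cover by $CL^D$ balls $b(z)$ centered in it. The BK inequality gives
$$\pi_\lambda(L+2+L')\le CL^D\pi_\lambda(L)\pi_\lambda(L').$$
Thus $\tau_\lambda(k(L+2)+2)\le\pi_\lambda(k(L+2)+1)\le(CL^D\pi_\lambda(L))^k$. Letting $k\to\infty$, we obtain
$$(CL^D)^{-1}e^{-m(\lambda)(L+2)}\le\pi_\lambda(L)\le CL^De^{-m(\lambda)L}.$$
The lower bound, the covering of the annulus and rotation invariance prove (iii).

The two bounds also show that $-L^{-1}\log\pi_\lambda(L)\to m(\lambda)$ locally uniformly in $\lambda$. Each $\pi_\lambda(L)$ is continuous in $\lambda$, because its event depends on a bounded region. Hence $m$ is continuous. It is positive for $\lambda<\lambda_c$ by subcritical decay. It vanishes for $\lambda>\lambda_c$, where $\inf_L\pi_\lambda(L)>0$. ∎

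We record two consequences. First, for fixed $t>0$ and $r=tu_n$,
$$\frac{\delta\,m(\nu r^D)}{r\,v_n}\longrightarrow J(t).\tag{4}$$
Indeed, if $\sigma>0$, then $\nu r^D=n^{-\sigma+o(1)}$ and $u_nv_n=\log n$. If $\sigma\le0$, then $\nu r^D=\nu_0t^D$ and $u_nv_n=n^{(d+1)\sigma/D}$.

Second, let $r\le\min(1,h)$ and cover the cube by balls of radius $r/2$. By (i), a Poisson process of intensity at most $\nu'$ on the cube contains an $r$-path with ends at least $h$ apart with probability at most
$$Cr^{-2D}\exp\bigl(-m(\nu'r^D)(h/r-1)\bigr).\tag{5}$$

We next bound the mass that must be left empty to split a support. Let $g_i(r)$ be the infimum of $P_i(S_i\setminus(A\cup A'))$ over nonempty compact sets $A,A'\subseteq S_i$ with $\operatorname{dist}(A,A')\ge r$, where $\inf\emptyset=\infty$. The use of the Brunn–Minkowski inequality below is borrowed from the study of connectivity thresholds (Penrose, 2003).

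**Lemma 3.** *There is $a_->0$ such that $\liminf_{r\to0}(1-\varepsilon_\infty)\gamma_ig_i(r)/r^d\ge a_-$ for every $i$. Under (A5), one can take $a_-=a$.*

**Proof.** Write $S=S_i$, $V=S\setminus(A\cup A')$ and $Z=\{y\in S:\operatorname{dist}(y,A)=r/2\}$. Since $S$ is connected, $Z$ is nonempty. For $y\in Z$ we have $S\cap B(y,r/3)\subseteq V$. Hence $g_i(r)\ge cr^{s_i}$. This proves the first claim, and also the second when $s_i<d$. It remains to show, under (A5), that $\liminf g_i(r)/r^d\ge a_i$ when $s_i=d$.

If $d=1$, then $V$ contains an open subarc with one end in $A$ and the other in $A'$. Its length is at least $r$. A closed curve has two disjoint such subarcs, and $\alpha=2$ on it. This settles the case $d=1$.

Let $d\ge2$. Take $r_k\to0$ and admissible pairs $(A_k,A_k')$ for which $P_i(V_k)/r_k^d$ has a finite limit. By the inclusion above, maximal $r_k$-separated subsets of $Z_k$ have bounded cardinality. Passing to a subsequence, there is therefore a finite set $Q\subset S$ such that every neighborhood of $Q$ eventually contains $Z_k$.

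Fix $\eta>0$. Choose disjoint charts $U_q$, $q\in Q$, on which $f_i\ge f_i(q)/(1+\eta)$, and compact neighborhoods $U_q'\subset U_q$ of the points $q$. Since $d\ge2$, each $U_q\setminus\{q\}$ is connected. A separation of $S\setminus Q$ would thus extend to $S$, so $S\setminus Q$ is connected. Each of its points has a compact path-connected neighborhood in it. Consequently, some compact connected set $K\subseteq S\setminus Q$ contains $S\setminus\bigcup_qU_q'$.

For large $k$, the set $K$ misses $Z_k$, so $\operatorname{dist}(\cdot,A_k)-r_k/2$ has constant sign on $K$. Hence one of $A_k,A_k'$ misses $K$ and lies in $\bigcup_qU_q'$. The rest of the argument is symmetric, so suppose that it is $A_k$.

Choose $q$ such that $A_k\cap U_q'\ne\emptyset$, and let $F\subset C_q$ be the image of this compact set under the chart. Put $\Lambda=C_q\cap B(0,r_k/(1+2\eta))$. Since $C_q$ is a convex cone, $F+\Lambda$ lies in the image of $U_q$ for large $k$. The preimage of a point of $(F+\Lambda)\setminus F$ is outside $A_k$ and at distance less than $r_k$ from it, so it belongs to $V_k$. By the Brunn–Minkowski inequality, $(F+\Lambda)\setminus F$ has volume at least that of $\Lambda$. Therefore
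$$P_i(V_k)\ge(1+\eta)^{-d-1}(1+2\eta)^{-d}f_i(q)\alpha(q)r_k^d.$$
Letting $\eta\to0$ concludes the proof. ∎

**Lemma 4.** *For $s,t>0$,*
$$\liminf\mathcal L_n(\rho_w>su_n)\ge a_-s^d,\qquad\liminf\mathcal L_n(\rho_b\le tu_n)\ge J(t),$$
$$\liminf\mathcal L_n(\rho_w>su_n,\ \rho_b\le tu_n)\ge a_-s^d+J(t).$$

**Proof.** A Poisson process of intensity $nP$ has exactly $n$ points with probability at least $c/\sqrt n$. We may therefore replace the sample by this process, in which inliers and outliers are independent.

If $\rho_w>su_n$, then the inliers of some $S_i$, taken alone, form more than one $su_n$-component. Call this event $H$. If $\rho_b\le tu_n<\delta$, consider a bridging path with the fewest points. Its interior is a $tu_n$-path of outliers whose ends are at least $\delta-2tu_n$ apart. Let $H'$ be the event that such a path of outliers exists. The events $H$ and $H'$ are independent, and (4) and (5) give $\liminf\mathcal L_n(H')\ge J(t)$.

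To bound $\mathbb P(H)$, put $r=su_n$, and fix $0<a'<a_-$ and a small $\theta>0$. Partition $S_i$ into the Voronoi cells of a maximal $(\theta r/2)$-separated subset. There are at most $C(\theta r)^{-d}$ cells. Each has diameter at most $\theta r$ and $P$-mass at least $c(\theta r)^d$.

Suppose that the inliers of $S_i$ form two nonempty sets at distance more than $r$. Let $A$ and $A'$ be the closures of the unions of the cells that they meet. Then $\operatorname{dist}(A,A')\ge(1-2\theta)r$, and the empty cells cover $S_i\setminus(A\cup A')$. By Lemma 3, these cells have total mass at least $a'r^d$, if $\theta$ is small and $n$ is large.

A subfamily of at most $C\theta^{-d}$ empty cells already has mass at least $a'r^d$. The number of such families is polynomial in $n$, and each is empty with probability at most $e^{-a'nr^d}$. Hence $\liminf\mathcal L_n(H)\ge a's^d$, and we let $a'\uparrow a_-$. ∎

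For the converse, we must create a split and a bridge together, and prevent the outliers from repairing the split. Let $T$ be $(0,\infty)$, $(0,t_c)$ or $(t_c,\infty)$, according as $\sigma>0$, $\sigma=0$ or $\sigma<0$.

**Lemma 5.** *There is $a_+<\infty$ such that, for all $t\in T$,*
$$\limsup\mathcal L_n(\rho_w>tu_n)\le a_+t^d,\qquad\limsup\mathcal L_n(\rho_b\le tu_n)\le J(t),$$
$$\limsup\mathcal L_n(\rho_b\le tu_n<\rho_w)\le a_+t^d+J(t).$$
*Under (A5), one can take $a_+=a$.*

**Proof.** Put $r=tu_n$ and fix a small $\eta>0$. Extend the sample to an infinite sequence. Let $\Pi_-$ consist of its first $N_-$ points and $\Pi_+$ of its first $N_-+N'$ points, where $N_-$ and $N'$ are independent Poisson variables with means $(1-\eta)n$ and $2\eta n$. Then $\Pi_\pm$ is Poisson with intensity $(1\pm\eta)nP$, and the restrictions of the pair $(\Pi_-,\Pi_+)$ to disjoint sets are independent. With probability at least $1-e^{-cn}$,
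$$\Pi_-\subseteq\mathbb X_n\subseteq\Pi_+.\tag{6}$$

Label the supports so that $\|x-y\|=\delta$ for some $x\in S_1$ and $y\in S_2$. By the minimality of $\delta$, the open segment $(x,y)$ meets no support. Below, $\Gamma\subset(0,1)^D$ is a fixed polygonal line from $S_1$ to $S_2$ of length at most $\delta+\eta$. Its closed $\theta$-neighborhood, for a small fixed $\theta$, is denoted by $W\subset(0,1)^D$. We build the bridge inside $W$ and the split outside $W$.

*The bridge.* For large $n$, the process $\Pi_-$ has intensity at least $(1-\eta)\nu$ times Lebesgue measure on the whole cube. Indeed, supports of dimension less than $D$ are Lebesgue-null. If a support has dimension $D$, then $\varepsilon\to0$ and (A3) applies.

Rescale by $1/r$, and put $\lambda=(1-\eta)\nu r^D$. Then $\lambda\ge n^{-C}$ and $m(\lambda)=O(\log n)$. Travel along each segment of $\Gamma/r$ as follows. While the remaining distance $h$ is at least $2$, apply Lemma 2(iii) with $L=\min(\theta/r,h)-1$. This advances by some $\ell\in[L,L+1]$, inside $W/r$, with probability at least $\exp(-m(\lambda)\ell-O(\log n))$. After a bounded number of steps, less than $2$ remains. Cross this last part with five occupied balls of radius $1/4$ whose centers are equally spaced, which has probability at least $n^{-C}$.

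Finally, in the original scale, require an inlier of $\Pi_-$ within $r/2$ of each end of $\Gamma$. This has probability tending to one. All these events are increasing. By Harris's inequality, their intersection $\mathcal B$ satisfies
$$\mathbb P(\mathcal B)\ge\exp\bigl(-(\delta+\eta)\,m((1-\eta)\nu r^D)/r-O(\log n)\bigr).$$
Together with (6), $\mathcal B$ implies $\rho_b\le r$. Since $t\in T$, the computation giving (4) shows that
$$\limsup_{\eta\to0}\limsup_n\mathcal L_n(\mathcal B)\le J(t).\tag{7}$$

*A split that isolates a point.* Let $z\in S_i$, where $s_i=d$, be at distance at least $2\theta$ from $\Gamma$. Let $\mathcal S$ be the event that $\Pi_-$ has an inlier in $B(z,\eta r)$ and $\Pi_+$ has no point in $B(z,(1+\eta)r)\setminus B(z,\eta r)$. Then
$$\mathbb P(\mathcal S)\ge(1-o(1))\exp\bigl(-(1+\eta)nP(B(z,(1+\eta)r))\bigr).\tag{8}$$
The outliers contribute $O(\varepsilon r^D)=o(r^d)$ to this mass. Except with probability $e^{-cn}$, the sample has a point in $S_i\setminus B(z,2r)$. In that case, $\mathcal S$ and (6) imply $\rho_w>r$.

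Without (A5), take $\Gamma=[x,y]$, a point $z_0\in S_i\setminus\Gamma$, and $\theta\le\operatorname{dist}(z_0,\Gamma)/3$. By (A3), the set $S_i\cap B(z_0,\theta)$ contains at least $cr^{-d}$ points at mutual distances larger than $4r$. One of them, which we take as $z$, satisfies $P(B(z,2r))\le Cr^d$. Thus $\limsup\mathcal L_n(\mathcal S)\le a_+t^d$, for a constant $a_+$ independent of $t$ and $\eta$.

Under (A5), choose $i$ attaining the minimum in (3). If $S_i$ is not an arc, fix $z$ with $(1-\varepsilon_\infty)\gamma_i\alpha(z)f_i(z)\le a+\eta$. We can choose $\Gamma$ avoiding $z$: move an end of $[x,y]$ slightly within its support if it equals $z$, and bend the segment slightly if necessary. Then (8) gives
$$\limsup\mathcal L_n(\mathcal S)\le(1+\eta)^{d+1}(a+\eta)t^d.$$

*A split that cuts an arc.* Suppose now that the minimizing support $S_i$ is an arc. Then $d=1$, so $\sigma\ge0$. Since $t\in T$, for small $\eta$ the numbers $(1+\eta)\nu r^D$ eventually stay below a constant smaller than $\lambda_c$.

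Take $\Gamma=[x,y]$ and an interior point $z\notin\Gamma$ of the arc with $(1-\varepsilon_\infty)\gamma_if_i(z)\le a+\eta$. It divides $S_i$ into closed subarcs $S'$ and $S''$. Since $S_i\cap\Gamma$ has at most one point, one of them, say $S'$, misses $\Gamma$. Take $\theta\le\operatorname{dist}(S',\Gamma)/2$. Using a chart at $z$ and compactness, there is $c_0\in(0,1)$ such that
$$\|w-w'\|\ge c_0(\|w-z\|+\|w'-z\|)\qquad(w\in S',\ w'\in S'').\tag{9}$$
When both points lie in the chart, $c_0$ can be replaced by $(1+\eta)^{-2}$.

Put $L=(\log n)^2$, and now let $\mathcal S$ be the event that $\Pi_+$ has:

- no inlier in $B(z,(1+\eta)^2r/2)$;
- no outlier in $B(z,Lr)$;
- no $r$-path of outliers outside $W$ with ends at least $c_0Lr/2$ apart.

The first condition has probability at least $\exp(-(1+\eta)^3(a+\eta+o(1))tv_n)$. The second has probability at least $e^{-CL^D}$. The third has probability tending to one, by (5). All three are decreasing, so $\limsup\mathcal L_n(\mathcal S)\le(1+\eta)^3(a+\eta)t$.

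We claim that, on $\mathcal S$ and for large $n$, no $r$-path of $\Pi_+$ joins an inlier $w\in S'$ to an inlier outside $S'$. Suppose that one does. We may assume that all its intermediate points are outliers. There is at least one of these, by the first condition and (9) in both its forms. The second condition then gives $\|w-z\|\ge(L-1)r$. Hence $w$ is at distance at least $c_0(L-1)r$ from $S''$, from $W$ and from the other supports. Before the path reaches any of these sets, it violates the third condition. This proves the claim.

Except with probability $e^{-cn}$, the sample meets both $S'$ and $S''$. In that case, $\mathcal S$ and (6) again imply $\rho_w>r$.

*Conclusion.* In each case, $\mathcal B$ depends only on $W$ and $\mathcal S$ only on its complement. Therefore
$$\mathbb P(\rho_b\le r<\rho_w)\ge\mathbb P(\mathcal B)\mathbb P(\mathcal S)-2e^{-cn}.$$
Likewise, $\mathbb P(\rho_b\le r)\ge\mathbb P(\mathcal B)-e^{-cn}$ and $\mathbb P(\rho_w>r)\ge\mathbb P(\mathcal S)-2e^{-cn}$. Using (7), we let $n\to\infty$ and then $\eta\to0$. ∎

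Without (A5), the constants $a_-$ and $a_+$ may differ. The following comparison replaces their equality in the proof of Theorem 4.1(ii).

**Lemma 6.** *For $r>0$, $0<s\le1$ and $n\ge3$,*
$$\mathbb P(\rho_w>r+s)\le Cn^2s^{-d}e^{-cns^d}\,\mathbb P(\rho_w>r).$$

**Proof.** Cover $\bigcup_{i\ge1}S_i$ by at most $Cs^{-d}$ balls $Q$ of radius $s/8$ centered in it. Each satisfies $P(Q)\ge cs^d$. Let $H_Q$ be the event that $X_1$ and $X_2$ belong to the same support and are not joined by an $r$-path in the set $\mathbb X_n\cup Q$. Clearly $H_Q\subseteq\{\rho_w>r\}$.

Suppose that $X_1,X_2\in S_i$ lie in different $(r+s)$-components, and let $Y$ be the component of $X_1$. By connectedness, some point of $S_i$ is at distance $s/2$ from $Y$. Let $Q$ contain this point. All points of $Q$ are at a distance from $Y$ between $s/4$ and $3s/4$. Hence $Q$ contains no observation, and $Y\cup Q$ is at distance more than $r$ from $\mathbb X_n\setminus Y$. By exchangeability,
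$$\mathbb P(\rho_w>r+s)\le n^2\sum_Q\mathbb P(H_Q,\ X_3,\dots,X_n\notin Q).$$

Start from $X_3,\dots,X_n$ conditioned to avoid $Q$. Independently, replace each of them with probability $P(Q)$ by a point drawn from $P(\cdot\mid Q)$. This restores their unconditioned law. It also preserves $H_Q$, because the set $\mathbb X_n\cup Q$ can only shrink. Each term of the sum is thus at most $(1-P(Q))^{n-2}\,\mathbb P(H_Q)$. ∎

### 6.2 Proof of Theorems

**Proof of Theorem 4.1(i) and Theorem 4.2.** For $b>0$, let $\widehat E(b)$ and $E^*(b)$ be the expressions of Theorem 4.2 with $b$ in place of $a$. If $\sigma\ge0$, then $J$ is a continuous decreasing bijection from $T$ onto $(0,\infty)$, and it vanishes outside $T$. If $\sigma<0$, both expressions equal $bt_c^d$. In all cases they are positive and finite, and
$$\widehat E(b)=\inf_{t\in T}\{bt^d+J(t)\},\qquad E^*(b)=\inf_{t\in T}\max\{bt^d,J(t)\}.\tag{10}$$

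We start with OSL. For $0<t_0<\dots<t_K$, locating $\rho_b$ among the radii $t_ku_n$ gives
$$\{\rho_w\ge\rho_b\}\subseteq\{\rho_b\le t_0u_n\}\cup\{\rho_w>t_Ku_n\}\cup\bigcup_{k=1}^K\{\rho_w>t_{k-1}u_n,\ \rho_b\le t_ku_n\}.\tag{11}$$
By Lemmas 1 and 4,
$$\liminf\frac{-\log\widehat R_n}{v_n}\ge\min\Bigl\{J(t_0),\ a_-t_K^d,\ \widehat E(a_-)-a_-\max_k(t_k^d-t_{k-1}^d)\Bigr\}.$$
Taking $t_0$ small, $t_K$ large and a fine grid, we see that the lower limit is at least $\widehat E(a_-)$.

Conversely, no radius is correct on the event $\{\rho_b\le tu_n<\rho_w\}$. By Lemma 5 and (10), every random radius, including $\widehat r_n$, has risk at least $\exp(-(\widehat E(a_+)+o(1))v_n)$.

We turn to the oracle. Taking $r=tu_n$ in Lemma 1 and using Lemma 4 gives $\liminf(-v_n^{-1}\log R_n^*)\ge E^*(a_-)$. On the other hand, any radius is either at most $tu_n$ or larger, so Lemma 1 gives
$$R_n^*\ge\min\{\mathbb P(\rho_w>tu_n),\ \mathbb P(\rho_b\le tu_n)\}.$$
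By Lemma 5 and (10), $\limsup(-v_n^{-1}\log R_n^*)\le E^*(a_+)$.

These four bounds prove Theorem 4.1(i). Under (A5) we have $a_-=a_+=a$, which proves Theorem 4.2. ∎

**Proof of Theorem 4.1(ii).** Choose a subsequence that realizes $\liminf(\log\widehat R_n/\log R_n^*)$. By (i), we may assume that $-v_n^{-1}\log R_n^*$ converges along it to some $E\in(0,\infty)$. Let $t\in T$ satisfy $J(t)=E$. Choose $\theta>0$ such that
$$t+2\theta\in T\qquad\text{and}\qquad a_-(t/2)^d+J(t+2\theta)>E.$$

Let $r_n$ be a deterministic radius with risk at most $2R_n^*$. By Lemma 1, both $\mathbb P(\rho_b\le r_n)$ and $\mathbb P(\rho_w>r_n)$ are at most $2R_n^*$. Since $J(t+\theta)<E$, Lemma 5 gives $\mathbb P(\rho_b\le(t+\theta)u_n)>2R_n^*$ for large $n$. Therefore $r_n<(t+\theta)u_n$, and so $\mathbb P(\rho_w>(t+\theta)u_n)\le2R_n^*$. Lemma 6 with $s=\theta u_n$ now yields
$$\liminf\mathcal L_n(\rho_w>(t+2\theta)u_n)\ge E+c\theta^d.$$

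Apply (11) with $K=1$, $t_0=t/2$ and $t_1=t+2\theta$. With Lemmas 1 and 4, we find along the subsequence
$$\liminf\frac{-\log\widehat R_n}{v_n}\ge\min\bigl\{J(t/2),\ E+c\theta^d,\ a_-(t/2)^d+J(t+2\theta)\bigr\}>E.$$
Hence $\liminf(\log\widehat R_n/\log R_n^*)>1$. ∎

**Proof of Corollary 1.** The third case is immediate. If $\sigma\ge0$, let $t_*$ be the unique solution of $at^d=J(t)$, so that $E^*=at_*^d$.

For $\sigma>0$, we have $t_*^{d+1}=\delta\sigma/a$. Writing $t=st_*$ gives $at^d+J(t)=E^*(s^d+s^{-1})$. The minimum is attained at $s=d^{-1/(d+1)}$ and equals $(d+1)d^{-d/(d+1)}E^*$.

For $\sigma=0$, the choice $t=t_*$ gives $p\le2$. The infimum defining $\widehat E$ is attained at some $t>0$. If $t\le t_*$, then $at^d+J(t)>J(t_*)=E^*$. If $t>t_*$, then $at^d>E^*$. In both cases $p>1$. Finally, the choice $t=t_c$ gives $p\le(t_c/t_*)^d$. As $a\to0$ we have $J(t_*)\le at_c^d\to0$, so $t_*\to t_c$ and $p\to1$. ∎
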